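\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\OMG}[1]{\Omega\left(#1\right)}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\delay}{delay}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\side}{side}

\title{A Dichotomy for Road Pricing with Travel Times\\ on Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

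\begin{document}

\maketitle

\begin{abstract}
An operator prices the edges of an undirected $n$-vertex road network whose edges have fixed travel times. Each driver has two endpoints, a budget and a value of time. She takes the path minimizing toll plus the cost of her time, and stays home if this total exceeds her budget. The operator wants to maximize the tolls collected. Without travel times, Constantinescu, Turko and Wattenhofer gave a logarithmic approximation on grids of fixed width, and asked about wider grids, about bounded treewidth, and about drivers who care about time.

We show that, with travel times, the answer depends on the width. For every fixed treewidth $w$, we give a polynomial-time $O(w \log^2 n \cdot \log(n\Delta))$-approximation, where $\Delta$ is the ratio between the largest and the smallest value of time. The guarantee does not depend on the number of drivers. On square grids, in contrast, there is no polynomial-time $n^{1/6-\epsilon}$-approximation unless $\mathrm{NP} \subseteq \mathrm{BPP}$, even for $\Delta = 1$, when the numbers of identical drivers are written in binary. If drivers are listed one by one, polynomial hardness still holds under the randomized Exponential Time Hypothesis. Under these assumptions, and for a common value of time, a minor-closed graph class therefore admits a ratio polylogarithmic in $n$ if and only if it has bounded treewidth.
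\end{abstract}

\section{Introduction}

A driver choosing between two routes weighs their tolls against their duration. Few would accept a detour of several hours to save a small fee. The operator of a road network has to take this into account. Slow alternatives let the operator charge more, but they also make it harder to steer a driver with a small budget around a toll meant for somebody else.

Constantinescu, Turko and Wattenhofer \cite{CTW25} study revenue maximization for drivers who look only at tolls. They seek approximation ratios that depend on the size of the network alone, since the population may be far larger than the network, and obtain one for grids of fixed width. Among their closing questions are whether one can handle grids of any width, whether one can handle bounded treewidth, and how to drop the assumption that drivers ignore travel time. We take up these questions together, in the following model:

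\begin{quote}
The input is a connected simple undirected graph $G = (V, E)$ with $n$ vertices, travel times $t : E \to \mathbb{Q}_{\geq 0}$, and a multiset $B$ of drivers. A driver $d$ has distinct endpoints $u_d, v_d \in V$, a rational budget $b_d \geq 0$ and a rational value of time $a_d > 0$. Under a pricing $p : E \to \mathbb{R}_{\geq 0}$, a path $P$ costs her $p(P) + a_d\, t(P)$. She finds a $u_d$-$v_d$ path $P$ of minimum cost. If its cost is at most $b_d$, she travels and pays $p(P)$. Otherwise she pays nothing. We want a pricing with the largest total payment.
\end{quote}

Setting $t \equiv 0$ gives the problem of \cite{CTW25}. We write $\OPT$ for the optimal revenue when ties between paths are broken in favor of the operator, and $\Delta = \max_d a_d / \min_d a_d$. The multiset $B$ can be given as a plain list or with \emph{binary multiplicities}. The second form also describes weighted demands, and expected revenue under a finitely supported distribution of drivers.

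The following is known:
\begin{enumerate}[nosep]
    \item On trees, routes are unique and travel times can be subtracted from the budgets. This is the tollbooth problem of Guruswami et al.~\cite{GHK05}. It has an $\OO{\log n / \log\log n}$-approximation by Gamzu and Segev \cite{GS10}, and an approximation scheme on paths by Grandoni and Rothvo{\ss} \cite{GR16}.
    \item For $t \equiv 0$, Turko and Byrka \cite{TB23} obtain ratio $\OO{\log n / \log\log n}$ on cactus graphs, and \cite{CTW25} obtain ratio $\OO{\log n}$ on complete grids of fixed width.
    \item On all graphs, one common price on all edges gives ratio $\OO{\log |E| + \log |B|}$, by the result of Balcan, Blum and Mansour \cite{BBM08} for general valuations. For $\Delta = 1$ it also gives ratio $\OO{|E|^2}$, by Briest, Hoefer and Krysta \cite{BHK08}.
\end{enumerate}
For drivers who trade time against tolls, and for ratios independent of $|B|$, this leaves everything between polylogarithmic and polynomial open, even on grids of width two.

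\textbf{Our Contribution.} We show that both extremes occur. On graphs of fixed treewidth we achieve a ratio polylogarithmic in $n$ and $\Delta$. On square grids we prove, under standard complexity assumptions, that a ratio polynomial in $n$ is unavoidable, although every edge can be priced and all drivers value time equally. So, once time matters, the restriction on the width in \cite{CTW25} cannot be removed. For a common value of time, the two results classify every minor-closed graph class.

\subsection{More Related Work}

\textbf{Stackelberg Pricing.} In the toll-setting model of Labb\'e, Marcotte and Savard \cite{LMS98}, edges have fixed costs and only some of them can be priced. Roch, Savard and Marcotte \cite{RSM05} give a logarithmic approximation for one follower. For $\Delta = 1$, our problem is a special case of the games with weighted followers in \cite{BHK08}: split each road into a priceable part and a fixed-cost part, and give each driver her own fixed-cost outside option. The closest lower bound to ours is also in \cite{BHK08}. It shows that these games are hard to approximate within some power of the number of priceable edges, unless NP has randomized subexponential algorithms. Those instances are not planar, and they wire each follower to her options with edges that cannot be priced. We have no such edges. Planarity and treewidth were studied for the Stackelberg spanning tree game by Cardinal et al.~\cite{CDF13}. Driver-specific values of time are standard in congestion pricing \cite{CDR03}.

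\noindent\textbf{Hardness of Item Pricing.} Reductions from independent set problems that use geometrically decreasing budgets and geometrically growing populations appear in Briest and Krysta \cite{BK07} and in Chalermsook, Laekhanukit and Nanongkai \cite{CLN13}. We use the same kind of budgets. In those reductions a customer may be assigned any set of items, while our sets must be fastest paths in a single planar graph. Grigoriev et al.~\cite{GLSU09} consider pricing on grids with edge capacities and with paths prescribed in the input.

\subsection{Our Results and Technical Overview}

Our algorithm works for both encodings of $B$, and its guarantee holds however drivers break ties between paths. A grid of width $\omega$, with or without missing edges, has treewidth at most $\omega$.

\begin{theorem}\label{thm:algorithm}
For every fixed $w$, road pricing with travel times on graphs of treewidth at most $w$ has a deterministic polynomial-time approximation algorithm with ratio $\OO{w \log^2 n \cdot \log (n\Delta)}$. The exponent of the running time is $\OO{w}$.
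\end{theorem}

The case $t \equiv 0$ is included, although on complete grids of fixed width the ratio of \cite{CTW25} is better for that case.

\begin{theorem}\label{thm:hardness}
Consider road pricing with travel times on complete $\omega \times \omega$ grids, with $a_d = 1$ for all drivers and with positive integer travel times bounded by a polynomial in $\omega$.
\begin{enumerate}[nosep,label=(\roman*)]
    \item With binary multiplicities, for no $\epsilon > 0$ is there a polynomial-time $\omega^{1/3 - \epsilon}$-approximation, unless $\mathrm{NP} \subseteq \mathrm{BPP}$.
    \item There is a constant $\gamma > 0$ such that, with drivers given as a plain list, there is no polynomial-time $\omega^{\gamma}$-approximation, unless 3SAT on $\nu$ variables has a randomized $2^{o(\nu)}$-time algorithm.
\end{enumerate}
\end{theorem}

By the grid minor theorem \cite{RS86}, a minor-closed class of unbounded treewidth contains all square grids. This gives the dichotomy.

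\begin{corollary}\label{cor:dichotomy}
Let $\mathcal{G}$ be a minor-closed graph class, and consider instances with $G \in \mathcal{G}$, a common value of time and binary multiplicities. If $\mathcal{G}$ has bounded treewidth, there is a polynomial-time $\OO{\log^3 n}$-approximation. Otherwise, for no $\epsilon > 0$ is there a polynomial-time $n^{1/6-\epsilon}$-approximation, unless $\mathrm{NP} \subseteq \mathrm{BPP}$.
\end{corollary}

The algorithm of \cite{CTW25} imitates everything outside a block of the grid by pricing a few adjacent rows. This is not available to us, because the operator cannot move travel times. Instead, we make sure that a driver meets a suitable toll directly at one of her endpoints, where no detour avoids it. The tolls only need to be right up to a factor polynomial in $n$, since rescaling them all together corrects the error at a logarithmic loss (Section~\ref{sec:endpoints}). What remains is to give each driver a fast route that avoids the tolls of much richer drivers. In Section~\ref{sec:decomposition} we show that an $\OMG{1/(w \log n)}$ share of the optimum can be accounted for by routes in one forest, shared by drivers of all budgets. Section~\ref{sec:dp} searches over such forests by dynamic programming.

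The lower bound (Section~\ref{sec:hardness}) faces two obstacles. A driver with a private edge can be charged her whole surplus there, so private edges must be rare. On the other hand, two unique fastest paths can share only one contiguous stretch. Given a graph $H$, we represent each vertex of $H$ by a family of parallel lines, and label each lattice point with a random vertex of $H$. Drivers approach a point along the line of its label, and leave this line by one last edge, the \emph{gate}. Lines of neighboring labels are bent to pass through the gate. A high toll on the gate thus blocks poorer drivers who follow those lines to later points. We summarize any pricing by one number per line. As there are far fewer lines than points, a union bound shows that no pricing does much better than tolling the gates of one independent set of $H$.

Throughout, logarithms are binary, $[k] = \{1, \dots, k\}$, paths are simple, and sums over drivers count multiplicities.

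\section{Charging at the Endpoints}\label{sec:endpoints}

We first reduce the spread of the values of time. Split the drivers into $\OO{\log(n\Delta)/\log n}$ classes, in each of which the values $a_d$ differ by a factor of at most $n$. The optima of the classes sum to at least $\OPT$, and additional drivers never lower the revenue of a pricing. Hence, to prove Theorem~\ref{thm:algorithm}, it is enough to achieve ratio $\OO{w \log^3 n}$ on one class. After rescaling $t$, we assume until the end of Section~\ref{sec:dp} that
\[ 1 \leq a_d \leq n \quad \text{for all } d \in B. \]

Let $\dist$ denote distance with respect to $t$. For an $x$-$y$ path $P$, put $\delay(P) = t(P) - \dist(x, y)$. The \emph{surplus} of a driver is $\sigma_d = b_d - a_d \dist(u_d, v_d)$. Drivers with $\sigma_d \leq 0$ never pay, so we remove them and assume that some driver remains. By the triangle inequality, a subpath has no more delay than the whole path. Thus, if $d$ travels along $P$ under the pricing $p$, then
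\begin{equation}\label{eq:subpath}
p(P') + a_d \delay(P') \leq \sigma_d \quad \text{for every subpath } P' \text{ of } P.
\end{equation}

Fix $K = 12 n^7$. The \emph{level} of $d$ is the integer $\ell_d$ with $K^{\ell_d - 1} < \sigma_d \leq K^{\ell_d}$. We ignore amounts that are tiny compared to the surplus: let $[y]_d = y$ if $y \geq \sigma_d / K$, and $[y]_d = 0$ otherwise.

\begin{definition}
A \emph{ranking} is a map $r : V \to \mathbb{Z} \cup \{-\infty\}$. A $u_d$-$v_d$ path is \emph{open} for $d$ if all its vertices have rank at most $\ell_d$ and one of its endpoints has rank exactly $\ell_d$. Let $\val_d(r)$ be the maximum of $[b_d - a_d\, t(P)]_d$ over the paths $P$ open for $d$, or $0$ if there are none. Let $\val(r) = \sum_d \val_d(r)$.
\end{definition}

This definition asks only that a good path exists. It does not ask that the driver chooses it. The next lemma shows that this suffices. Its proof is the utility-difference argument of \cite{BBM08}, applied to multiples of a non-uniform pricing as in Chawla, Teng and Tzamos \cite{CTT19}.

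\begin{lemma}[Scaling]\label{lem:scaling}
Given a ranking $r$, let $p(xy) = K^{\max(r(x), r(y))}$, where $K^{-\infty} = 0$, and let $J = \lceil \log (2nK^2) \rceil$. One of the pricings $2^{-j} p$ with $j \in [J]$ has revenue at least $\val(r) / (2J)$.
\end{lemma}
\begin{proof}
For a pricing $p'$, let $U_d(p')$ be $b_d$ minus the minimum cost of a path for $d$, or $0$ if this difference is negative. Under $p'$, driver $d$ pays at least $U_d(p') - U_d(2p')$. Indeed, if she stays home, then $U_d(p') = 0$. If she takes $P$, then the same path shows $U_d(2p') \geq U_d(p') - p'(P)$. Her payments under the $J$ pricings therefore sum to at least $U_d(2^{-J} p) - U_d(p)$.

Suppose that $\val_d(r) > 0$, and let the open path $P$ attain this value. Every edge at one of her endpoints has price at least $K^{\ell_d} \geq \sigma_d$, so $U_d(p) = 0$. Also $p(P) \leq n K^{\ell_d} < nK\sigma_d$, which gives $2^{-J} p(P) \leq \sigma_d / (2K) \leq \val_d(r)/2$. Hence $U_d(2^{-J} p) \geq \val_d(r)/2$. Summing over $d$ and averaging over $j$ proves the lemma.
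\end{proof}

\section{Decomposition}\label{sec:decomposition}

A tree decomposition of $G$ of width at most $w$ can be computed in time $n^{\OO{w}}$ \cite{ACP87}. In polynomial time it can be turned into a rooted binary tree decomposition of height $h = \OO{\log n}$ whose bags have at most $3w + 3$ vertices \cite{Bod88}. We fix such a decomposition. We write $X_c$ for the bag of a node $c$, and $\tp(z)$ for the highest node whose bag contains the vertex $z$. Every node counts as its own ancestor, and every child is designated left or right.

For each node $c$, number the vertices $z$ with $\tp(z) = c$ by distinct elements of $[3w+3]$. The \emph{color} of $z$ is the pair formed by the depth of $\tp(z)$ and the number of $z$. There are $\OO{w \log n}$ colors, which we order lexicographically. This is the usual centered coloring of a graph of bounded treewidth (see \cite{NO06}), and it has the following property.

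\begin{remark}\label{rem:hub}
Every connected vertex set $S$ has a unique vertex $s$ of smallest color, called its \emph{hub}. Moreover, $\tp(s)$ is an ancestor of $\tp(z)$ for all $z \in S$.
\end{remark}
\begin{proof}
The nodes whose bags meet $S$ form a subtree, which contains $\tp(z)$ for all $z \in S$. Let $c$ be its root. The vertices of $S$ whose top has the smallest depth are those in $X_c$. Their top is $c$, and their numbers are distinct.
\end{proof}

We now describe the objects over which the algorithm optimizes. A plan is a rooted forest, together with ranks and rounded bounds on the time needed to reach the root.

\begin{definition}\label{def:plan}
A \emph{plan} assigns to each vertex $z$ a \emph{root} $s(z) \in V$, a \emph{rank} $r(z) \in \{\ell_d : d \in B\}$, a \emph{time bound} $\tau(z)$ and a \emph{successor} $f(z) \in V$, such that:
\begin{enumerate}[nosep,label=(P\arabic*)]
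    \item If $z \neq s(z)$, then $y = f(z)$ is a neighbor of $z$ with $s(y) = s(z)$, $r(y) \leq r(z)$ and $\tau(z) > \tau(y) + t(zy)$.
    \item $\tau(z) = \dist(z, s(z)) + i K^{r(z) - 2}$ for an integer $0 \leq i \leq 2nK^2$.
\end{enumerate}
The plan \emph{serves} a driver $d$ if her endpoints can be named $u$ and $v$ so that $s(u) = s(v)$, the node $\tp(s(u))$ is an ancestor of $\tp(u)$ and $\tp(v)$, $r(v) \leq r(u) = \ell_d$, and her \emph{gain}
\[ g_d = b_d - a_d \left( \tau(u) + \tau(v) \right) \]
is at least $\sigma_d / K$.
\end{definition}

The time bound strictly decreases along successors. Hence following successors from $z$ leads to $s(z)$, along a path of travel time at most $\tau(z)$ whose vertices have rank at most $r(z)$. We call it the \emph{successor path} of $z$.

\begin{lemma}[Structure]\label{lem:structure}
There is a plan whose served drivers have total gain $\OMG{\OPT / (w \log n)}$.
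\end{lemma}
\begin{proof}
Let $p$ be an optimal pricing. Consider the drivers who make a positive payment. Write $P_d$ for the path of $d$, and $\pi_d = p(P_d)$.

\emph{Selecting drivers.} First discard the drivers with $\sigma_d > n^5 \pi_d$. To bound the loss, group them by their pair of endpoints $\{u, v\}$ and by a most expensive edge $e$ of their path. There are at most $n^4/4$ groups. A group of $\mu$ drivers pays at most $\mu n\, p(e)$, and each of its members has surplus above $n^5 p(e)$. If we price the edges at $u$ at $n^5 p(e)$ and all other edges at $0$, each member travels and pays $n^5 p(e)$. So $\mu n^5 p(e) \leq \OPT$, and the group pays at most $\OPT / n^4$ under $p$. In total we lose at most $\OPT / 4$.

Split the remaining drivers by the parity of $\ell_d$ and by the color of the hub of $P_d$. Let $B'$ be the part that pays the most. Then
\[ \sum_{d \in B'} \pi_d = \OMG{\frac{\OPT}{w \log n}}, \qquad \sigma_d \leq n^5 \pi_d \text{ for all } d \in B', \]
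and distinct levels in $B'$ differ by at least $2$. If the paths of two drivers in $B'$ share a vertex, they have the same hub, by Remark~\ref{rem:hub} applied to their union.

\emph{Defining the plan.} A vertex $z$ on none of these paths gets $s(z) = f(z) = z$, $\tau(z) = 0$ and an arbitrary rank. For any other vertex $z$, let $s(z)$ be the common hub of the paths through $z$, and let $r(z)$ be the smallest level of a driver in $B'$ who passes through $z$.

For a hub $s$ and a level $\ell$, let $V_{s, \ell}$ consist of the vertices on the paths of drivers in $B'$ with hub $s$ and level at most $\ell$. If this set is non-empty, it is connected and contains $s$. Fix a tree of fastest paths to $s$ in $G[V_{s, \ell}]$, and let $\delta_\ell(z)$ be the travel time from $z$ to $s$ in this tree. Put $f(s) = s$ and $\tau(s) = 0$. For $z \neq s$ with $s(z) = s$, let $y = f(z)$ be the parent of $z$ in the tree for $V_{s, r(z)}$. A step to the successor either lowers the rank or moves up in the same tree, so successors lead to $s$ in fewer than $n$ steps. We may therefore define $\tau(z)$ recursively, as the smallest number above $\tau(y) + t(zy)$ for which $\tau(z) - \dist(z, s)$ is an integer multiple of $K^{r(z) - 2}$. Property (P1) holds, and $\tau(z) \geq \dist(z, s)$ by induction.

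To check (P2), let $\ell = r(z)$. A driver of level $\ell$ passes through both $z$ and $s$, so \eqref{eq:subpath} and $a_d \geq 1$ give
\[ t(zy) + \dist(y, s) \leq \delta_\ell(z) \leq \dist(z, s) + K^\ell. \]
Thus $\tau(z) - \dist(z, s)$ exceeds $\tau(y) - \dist(y, s)$ by at most $K^\ell + K^{\ell - 2}$. Ranks do not increase along the successor path, so
\begin{equation}\label{eq:coarse}
\tau(z) \leq \dist(z, s) + 2n K^{r(z)},
\end{equation}
which proves (P2).

\emph{One endpoint has the right rank.} Fix $d \in B'$, with hub $s$ and level $\ell$. The hub splits $P_d$ into two parts. Name her endpoints $u$ and $v$ so that the $u$-$s$ part $Q$ has $p(Q) \geq \pi_d / 2$. Both endpoints have root $s$ and rank at most $\ell$, and Remark~\ref{rem:hub} gives the condition on $\tp(s)$.

We claim that $r(u) = \ell$. Otherwise, some $d' \in B'$ of level at most $\ell - 2$ passes through $u$, and her path contains a $u$-$s$ subpath $Q'$. We have $\sigma_{d'} \leq K^{\ell - 2} < \sigma_d / K$ and $a_d \leq n a_{d'}$. By \eqref{eq:subpath} for $d'$,
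\[ p(Q') + a_d \delay(Q') \leq n \sigma_{d'} < \frac{n^6 \pi_d}{K} < \frac{\pi_d}{2} \leq p(Q) + a_d \delay(Q). \]
So $d$ would lower her cost by using $Q'$ in place of $Q$, a contradiction.

\emph{The gain is large.} Let $z \in \{u, v\}$, and let $z'$ be the first vertex on the successor path of $z$ that equals $s$ or has rank below $\ell$. Up to $z'$, this path follows the tree for $V_{s, \ell}$, and rounding adds at most $K^{\ell - 2}$ per step. Hence
\[ \tau(z) \leq \tau(z') + \delta_\ell(z) - \delta_\ell(z') + nK^{\ell - 2}. \]
Either $z' = s$ or $r(z') \leq \ell - 2$, so $\tau(z') \leq \delta_\ell(z') + 2nK^{\ell - 2}$ by \eqref{eq:coarse}. It follows that $\tau(z) \leq \delta_\ell(z) + 3nK^{\ell - 2}$. Finally, $\delta_\ell(u) + \delta_\ell(v) \leq t(P_d)$ and $b_d - a_d\, t(P_d) \geq \pi_d$, so
\[ g_d \geq \pi_d - 6n^2 K^{\ell - 2} \geq \pi_d - \frac{6 n^7 \pi_d}{K} = \frac{\pi_d}{2} \geq \frac{\sigma_d}{K}. \]
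Thus the plan serves every $d \in B'$ with gain at least $\pi_d / 2$.
\end{proof}

\section{Dynamic Programming}\label{sec:dp}

The gain of a driver depends on the plan at both of her endpoints, which may lie far apart in the decomposition. We remove this dependence by classifying drivers according to the depth at which their endpoints are separated, and giving up the tolls on one side of each separator. The idea comes from algorithms for paths and trees \cite{BB06,ERRS09}.

Fix a depth $j \in \{0, \dots, h\}$ and a side, left or right. For a node $c$ of depth $j$, let $Z_c$ be the set of vertices whose top lies in the subtree of the child of $c$ on that side. It is empty if there is no such child. Let $Z$ be the union of these sets. Let $\theta(v, x)$ be the smallest travel time of a $v$-$x$ path all of whose vertices other than $x$ lie in $Z$. In particular $\theta(v, v) = 0$, and $\theta(v, x) = \infty$ if there is no such path. These values do not depend on the plan, and they are found by shortest path computations.

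Let $c(d)$ be the lowest common ancestor of $\tp(u_d)$ and $\tp(v_d)$. For each driver $d$ with $c(d)$ at depth $j$, and each naming $(u, v)$ of her endpoints with $u \notin Z$, we define the \emph{term}
\begin{equation}\label{eq:term}
\max_{\substack{x \in X_{c(d)}, \; s(x) = s(u) \\ r(x) \leq r(u) = \ell_d}}
\big[\, b_d - a_d \left( \tau(u) + \tau(x) + \theta(v, x) \right) \big]_d ,
\end{equation}
where an empty maximum is $0$. The \emph{score} of a plan, for this depth and side, is the sum of all terms.

\begin{lemma}\label{lem:score}
Fix a plan.
\begin{enumerate}[nosep,label=(\alph*)]
    \item For every depth and side, the ranking $r'$ that is $-\infty$ on $Z$ and equals $r$ elsewhere has $\val(r')$ at least half of the score.
    \item For some depth and side, the score is at least $\frac{1}{2(h+1)}$ of the total gain of the served drivers.
\end{enumerate}
\end{lemma}
\begin{proof}
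For (a), consider a positive term, attained at $x$. Join the successor path of $u$, the reversed successor path of $x$, and the reversed path defining $\theta(v, x)$. This is a $u$-$v$ walk of travel time at most $\tau(u) + \tau(x) + \theta(v, x)$. Under $r'$ all its vertices have rank at most $\ell_d$, and $r'(u) = \ell_d$. It contains a path that is open for $d$, so $\val_d(r')$ is at least the term. Each driver has at most two terms.

For (b), there are $2(h+1)$ choices of depth and side. It suffices to find, for each served driver $d$, a choice for which she has a term of value at least $g_d$. Name her endpoints as in Definition~\ref{def:plan}, and let $j$ be the depth of $c = c(d)$.

If $\tp(v) = c$, choose a side with $u \notin Z_c$. Then $u \notin Z$, and we can take $x = v$.

Otherwise choose the side with $v \in Z_c$. Since $c$ is the lowest common ancestor, $u \notin Z_c$, and so again $u \notin Z$. The root $s(v)$ is not in $Z_c$, because its top is an ancestor of $c$. Let $x$ be the first vertex outside $Z_c$ on the successor path of $v$. It shares a bag with its predecessor. This bag lies in the subtree of the chosen child of $c$, whereas $\tp(x)$ does not. Therefore $x \in X_c$. By (P1) we have $s(x) = s(u)$, $r(x) \leq r(v) \leq \ell_d$ and $\tau(x) + \theta(v, x) \leq \tau(v)$. The term is thus at least $[g_d]_d = g_d$.
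\end{proof}

\begin{lemma}\label{lem:dp}
For a given depth and side, a plan of maximum score can be found in time $I^{\OO{w}}$, where $I$ is the input size.
\end{lemma}
\begin{proof}
Call $(s(z), r(z), \tau(z), f(z))$ the \emph{state} of $z$. We allow only states that satisfy (P2) and in which $f(z)$ is a neighbor of $z$ unless $z = s(z)$. There are at most $I$ levels, so a vertex has at most $n^2 I (2nK^2 + 1)$ states, each of polynomial bit length. The rest of (P1) is a collection of constraints, each on the states of the two ends of one edge.

For every node $c$ of depth $j$, add $X_c$ to all bags in the subtree of $c$. The result is a tree decomposition with bags of size at most $6w + 6$. A term \eqref{eq:term} depends only on the states of $u$ and of the vertices in $X_{c(d)}$. They all lie in the enlarged bag of $\tp(u)$, and we assign the term to that node. We also assign each edge to a node whose bag contains it.

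For a node $c$ and a choice $\phi$ of states on its enlarged bag, let $\mathrm{loc}(c, \phi)$ be the sum of the terms assigned to $c$, or $-\infty$ if $\phi$ violates the constraint of an edge assigned to $c$. Going bottom-up, compute
\[ dp_{c, \phi} = \mathrm{loc}(c, \phi) + \sum_{c' \text{ child of } c} \; \max_{\phi'} \; dp_{c', \phi'}, \]
where $\phi'$ ranges over the choices for $c'$ that agree with $\phi$ on common vertices. The bags containing a vertex form a subtree, so consistent choices at all nodes correspond exactly to choices of one state per vertex. The largest value at the root is therefore the maximum score, and backtracking recovers the plan. Each node has $I^{\OO{w}}$ choices $\phi$, which gives the running time.
\end{proof}

This is an `assume-implement' dynamic program in the sense of \cite{CTW25}. A time bound is used to evaluate terms before the route that achieves it has been built, and (P1) forces the route to be built later.

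\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
For every depth and side, compute a plan of maximum score, form the ranking $r'$, and form the $J = \OO{\log n}$ pricings of Lemma~\ref{lem:scaling}. Return the best of all these pricings, evaluated with ties between paths broken against the operator. By Lemmas~\ref{lem:structure} and~\ref{lem:score}, one of the rankings has value $\OMG{\OPT / (w \log^2 n)}$. By Lemma~\ref{lem:scaling}, the revenue is $\OMG{\OPT / (w \log^3 n)}$. Running this on every class of values of time gives the stated ratio.
\end{proof}

\section{Hardness on Grids}\label{sec:hardness}

We write $\alpha(H)$ for the size of a largest independent set in a graph $H$. Theorem~\ref{thm:hardness} rests on the following reduction.

\begin{lemma}\label{lem:reduction}
Let $H$ be a graph on the vertex set $[N]$, let $k \geq 2$ be a power of two, and let $M = N k \log k$. In randomized time polynomial in $N$ and $k$, one can construct an instance with binary multiplicities on a complete square grid of side $\OO{NM}$. It has at most $N M^2 k^k$ drivers, all with $a_d = 1$, and integer travel times between $1$ and $1 + 2NM^2$. With probability at least $1 - 2e^{-M^2/8}$,
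\[ \frac{\alpha(H)}{2} \; \leq \; \frac{\OPT}{M^2} \; \leq \; 6 \alpha(H) + \frac{20 N}{k}. \]
\end{lemma}

We use two Chernoff bounds \cite[Chapter 4]{MU05}. If $Y$ is a sum of independent $0/1$ variables and $\mu \geq \mathbb{E} Y$, then
\begin{equation}\label{eq:chernoff}
\Pr\left[ Y \leq \mathbb{E} Y / 2 \right] \leq e^{-\mathbb{E} Y / 8}, \qquad \Pr\left[ Y \geq 6\mu \right] \leq 2^{-6\mu}.
\end{equation}

\subsection{Tracks and Routes}

A \emph{site} is a point $q = (x_q, y_q) \in [M] \times [NM]$, and $x_q$ is its \emph{layer}. For $v \in [N]$, let $L_v(q)$ be the straight line of slope $2v$ through $q$. We call these the \emph{lines}, and $v$ the \emph{label} of $L_v(q)$. The intercept of a line is an integer in $(-2NM, NM)$. So there are at most $3N^2 M$ lines, compared with $NM^2$ sites.

Each site $q$ independently receives a uniformly random label $\lambda(q) \in [N]$. This is the only random step. The set of lines does not depend on it.

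We next explain how to draw in the grid $\mathbb{Z}^2$. A function $F : \mathbb{Z} \to \mathbb{Z}$ with increments in $\{0, 1\}$ describes a \emph{staircase}, which is the monotone grid path through the vertices $(i - F(i), F(i))$. We say that the $i$-th of these vertices lies on \emph{diagonal} $i$. Put $T = 9N$. Suppose we are given integer \emph{heights} $y(1), \dots, y(M)$ with increments between $1$ and $2N$, and for each layer $x$ a pair of \emph{offsets} $(o_x, o'_x) \in \{(0,0), (0,1), (2,2)\}$. They determine a staircase with
\[ F(Tx) = 3y(x) + o_x, \qquad F(Tx + 1) = 3y(x) + o'_x \qquad (x \in [M]). \]
Between the diagonals $Tx + 1$ and $T(x+1)$, the function has to rise by at least $1$ and at most $6N + 2 \leq T - 1$. We let it stay constant for as long as possible and then rise in every step. It is constant before diagonal $T$ and after diagonal $TM + 1$.

\begin{definition}
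The \emph{track} of a line $L$ with label $v$ is the staircase whose heights are those of $L$, and whose offsets in layer $x$ are:
\begin{itemize}[nosep]
    \item $(0, 0)$ if the point of $L$ in layer $x$ is a site whose label is larger than $v$ and adjacent to $v$ in $H$,
    \item $(0, 1)$ if that point is a site with label $v$,
    \item $(2, 2)$ otherwise.
\end{itemize}
The \emph{route} $F_q$ of a site $q$ with label $v$ is the following staircase. In layers $x < x_q$ it has the heights and offsets of the track of $L_v(q)$. In layer $x_q$ it has height $y_q$ and offsets $(0, 0)$. In layers $x > x_q$ it has height $y_q + (2v - 1)(x - x_q)$ and offsets $(2, 2)$.

The \emph{trip} $P_q$ is the part of the route from diagonal $T$ to diagonal $Tx_q + 1$. Its last edge is the \emph{gate} of $q$.
\end{definition}

The part of a route after its gate is used only to define travel times. The gate of $q$ is the edge on which $F(Tx_q) = F(Tx_q + 1) = 3y_q$. Thus distinct sites have distinct gates, and the definition gives two facts:
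\begin{enumerate}[nosep,label=(G\arabic*)]
    \item The trip $P_q$ follows the track of $L_{\lambda(q)}(q)$ from diagonal $T$ to diagonal $Tx_q$, and then takes the gate of $q$.
    \item A track contains the gate of $q$ if and only if it is the track of $L_v(q)$ for a neighbor $v$ of $\lambda(q)$ with $v < \lambda(q)$.
\end{enumerate}

Although routes share edges, they never change their order twice.

\begin{lemma}\label{lem:crossing}
For any two sites $q$ and $q'$, the function $i \mapsto \sgn(F_q(i) - F_{q'}(i))$ is monotone.
\end{lemma}
\begin{proof}
Assume $q \neq q'$. Between the diagonals $Tx + 1$ and $T(x+1)$, both functions are first constant and then rise in every step, so their difference is monotone there. It is therefore enough to examine the signs on the diagonals $Tx$ and $Tx + 1$, which we call the signs of layer $x$. Let $D(x)$ be the height of the route of $q$ minus the height of the route of $q'$ in layer $x$. Offsets lie between $0$ and $2$. So if $D(x) \neq 0$, both signs of layer $x$ equal $\sgn D(x)$.

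Suppose first that the labels differ, say $\lambda(q) > \lambda(q')$. Since $2\lambda(q) - 1 > 2\lambda(q')$, the function $D$ is strictly increasing and vanishes in at most one layer. We need that the sign does not drop within this layer. A drop requires the route of $q'$ to have offsets $(0, 1)$. Then the common point is a site with label $\lambda(q') < \lambda(q)$. The route of $q$ has offsets $(2, 2)$ at such a site, so both signs are positive.

Now suppose that the labels are equal. If $x_q = x_{q'}$, then $D$ is a non-zero constant. So assume $x_{q'} < x_q$. Then $D$ is constant up to layer $x_{q'}$, strictly increasing from $x_{q'}$ to $x_q$, and constant afterwards. If $D$ never vanishes, we are done. Otherwise there are three cases.
\begin{enumerate}[nosep]
    \item $D$ vanishes exactly in the layers $x \leq x_{q'}$. Before layer $x_{q'}$ both routes follow the same track, and the signs are zero. In layer $x_{q'}$ the offsets are $(0, 1)$ for $q$ and $(0, 0)$ for $q'$, so the signs are zero and then positive. All later signs are positive.
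    \item $D$ vanishes in a single layer strictly between $x_{q'}$ and $x_q$. There the route of $q'$ has offsets $(2, 2)$, so the two signs are both negative or both zero. Earlier signs are negative and later signs are positive.
    \item $D$ vanishes exactly in the layers $x \geq x_q$. In layer $x_q$ the offsets are $(0, 0)$ for $q$ and $(2, 2)$ for $q'$, so all signs up to this layer are negative. Afterwards both routes have offsets $(2, 2)$, and the signs are zero.
\end{enumerate}
In each case the sequence of signs is non-decreasing.
\end{proof}

\subsection{Travel Times and Drivers}

All trips have coordinates of absolute value $\OO{NM}$. Let $G$ be a complete square grid of side $\Theta(NM)$ that contains them. We choose travel times that count crossings with the routes, a discrete form of Crofton's formula. For a site $q$ and a vertex $z = (z_1, z_2)$, let $\side_q(z) = \sgn(z_2 - F_q(z_1 + z_2))$. This is zero exactly on the route of $q$. For each edge $zz'$ of $G$, set
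\[ t(zz') = 1 + \sum_{q} \left| \side_q(z) - \side_q(z') \right|. \]

\begin{lemma}\label{lem:fastest}
Every path other than $P_q$ between the endpoints of $P_q$ has travel time at least $t(P_q) + 1$.
\end{lemma}
\begin{proof}
Let $z$ and $z'$ be the endpoints. By the triangle inequality, each $z$-$z'$ path has travel time at least
\[ \| z - z' \|_1 + \sum_{q'} \left| \side_{q'}(z) - \side_{q'}(z') \right|. \]
The trip $P_q$ attains this bound, because it is a monotone grid path and every $\side_{q'}$ is monotone along it by Lemma~\ref{lem:crossing}. On any path attaining the bound, $\side_q$ is monotone and vanishes at both ends. Such a path stays on the route of $q$, which has one vertex on each diagonal, and so it equals $P_q$. All other paths are slower, and travel times are integers.
\end{proof}

Split the layers into $k$ \emph{blocks} of $M/k$ consecutive layers, numbered $1, \dots, k$ in increasing order of $x$. For each site $q$ in block $j$, create $k^j$ drivers. Their endpoints are those of $P_q$, their value of time is $1$, and their budget is $t(P_q) + k^{-j}$.

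Since $k^{-j} < 1$, Lemma~\ref{lem:fastest} shows that they cannot afford any path other than $P_q$, whatever the prices. Under a pricing $p$, the site $q$ thus yields revenue $k^j p(P_q) \leq 1$ if $p(P_q) \leq k^{-j}$, and nothing otherwise.

\subsection{Bounding the Revenue}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The claims on size and running time follow from the construction. Write $\alpha = \alpha(H)$.

\emph{Lower bound.} Fix a largest independent set $A$ of $H$. For each site $q$ with $\lambda(q) \in A$, price its gate at $k^{-j}$, where $j$ is the block of $q$. Price all other edges at $0$. By (G1) and (G2), any other gate on the trip of such a site belongs to a site whose label is adjacent to $\lambda(q)$, and is therefore free. Hence each site with label in $A$ yields revenue $1$. The expected number of these sites is $\alpha M^2$. By \eqref{eq:chernoff}, there are at least $\alpha M^2 / 2$ of them, except with probability at most $e^{-M^2/8}$.

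\emph{Upper bound.} Call any map $\rho$ from the lines to $[k]$ a \emph{profile}. For a profile $\rho$ and a site $q$ in block $j$, define
\begin{align*}
C_\rho(q) &= \{ v \in [N] : \rho(L_v(q)) = j \}, \\
W_\rho(q) &= \{ v \in [N] : \rho(L_v(q)) > j \}, \\
A_\rho(q) &= \{ v \in W_\rho(q) : v \text{ has no neighbor } v' < v \text{ in } W_\rho(q) \}.
\end{align*}
These sets do not depend on the labels of the sites. The set $A_\rho(q)$ is independent in $H$, so $|A_\rho(q)| \leq \alpha$. A line $L$ contributes to $C_\rho(q)$ only at sites of block $\rho(L)$, and it passes through at most $M/k$ of them. Hence $\sum_q |C_\rho(q)| \leq 3N^2M^2/k$.

Let $Y_\rho$ count the sites with $\lambda(q) \in C_\rho(q) \cup A_\rho(q)$. It is a sum of independent $0/1$ variables, and
\[ \mathbb{E} Y_\rho \leq \mu := \left( \frac{3N}{k} + \alpha \right) M^2. \]
By the choice of $M$ we have $\mu \geq 3N^2 M \log k$, so there are at most $2^\mu$ profiles. By \eqref{eq:chernoff} and a union bound, $Y_\rho \leq 6\mu$ holds for all profiles at once, except with probability at most $2^{-5\mu} \leq e^{-M^2/8}$. Assume that it does.

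Now take any pricing $p$. For a line $L$, let $Q_{L, j}$ be the part of its track from diagonal $T$ to diagonal $Tx$, where $x$ is the first layer of block $j$. Edges of a track that fall outside $G$ count as free. Let $\rho(L)$ be the largest $j \in [k]$ with $p(Q_{L, j}) \leq k^{-j}$. It exists because $Q_{L, 1}$ has no edges. As $j$ grows, the left side does not decrease and the right side decreases. So the inequality holds exactly for $j \leq \rho(L)$.

Consider a site $q$ in block $j$ whose label $v$ is not in $C_\rho(q) \cup A_\rho(q)$, and let $L = L_v(q)$. There are two cases.
\begin{enumerate}[nosep]
    \item $\rho(L) < j$. By (G1), $P_q$ contains $Q_{L, j}$, whose price exceeds $k^{-j}$. The site yields nothing.
    \item $\rho(L) > j$. Then $v$ has a neighbor $v' < v$ for which $L' = L_{v'}(q)$ has $\rho(L') > j$. By (G1), the trip $P_q$ without its gate lies in $Q_{L, j+1}$. By (G2), the gate lies in $Q_{L', j+1}$. Thus $p(P_q) \leq 2k^{-j-1}$, and the site yields at most $2/k$.
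\end{enumerate}
Each of the remaining $Y_\rho$ sites yields at most $1$. The revenue of $p$ is therefore at most
\[ 6\mu + \frac{2}{k} N M^2 = \left( 6\alpha + \frac{20N}{k} \right) M^2. \qedhere \]
\end{proof}

\subsection{Choosing the Parameters}

We start from the following consequence of the 2-to-2 Games Theorem \cite{KMS17,DKKMS18,KMS18}. For every $\delta > 0$, it is NP-hard to distinguish $N_0$-vertex graphs $H_0$ with $\alpha(H_0) \geq (1 - 1/\sqrt{2} - \delta) N_0$ from those with $\alpha(H_0) \leq \delta N_0$. In particular, for every fixed integer $\beta \geq 3$, it is NP-hard to distinguish \emph{yes-instances}, with $\alpha(H_0) \geq N_0/4$, from \emph{no-instances}, with $\alpha(H_0) \leq N_0/2^\beta$.

We amplify this gap with the randomized graph product of Berman and Schnitger \cite{BS92}. Appendix~\ref{apx:product} proves the form that we need.

\begin{lemma}\label{lem:product}
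Given $H_0$ and a power $k > 1$ of $2^\beta$, one can sample, in time polynomial in $N_0$ and $k$, a graph $H$ on $N = N_0 k$ vertices for which the following holds with probability $1 - e^{-\Omega(N_0)}$. If $H_0$ is a yes-instance, then $\alpha(H) \geq N_0 k^{1 - 2/\beta} / 2$. If $H_0$ is a no-instance, then $\alpha(H) \leq 6N_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Apply Lemma~\ref{lem:product} and then Lemma~\ref{lem:reduction} with the same $k$. The grid has side $\omega = \OO{N_0^2 k^3 \log k}$. With probability tending to $1$ as $N_0$ grows, a yes-instance gives $\OPT \geq N_0 M^2 k^{1 - 2/\beta} / 4$, and a no-instance gives $\OPT \leq 56 N_0 M^2$. An algorithm with ratio below $k^{1 - 2/\beta} / 224$ distinguishes the two: we compute the revenue of its pricing and compare it with $56 N_0 M^2$.

For (i), we may assume $\epsilon < 1/3$. Take $\beta > 1/\epsilon$, and let $k$ be the smallest power of $2^\beta$ with $k \geq N_0^\beta$. With binary multiplicities the reduction takes polynomial time, and $\omega = \OO{k^{3 + 2/\beta} \log k}$. Since $(3 + 2/\beta)(1/3 - \epsilon) < 1 - 2/\beta$, we have $\omega^{1/3 - \epsilon} < k^{1 - 2/\beta}/224$ for large $N_0$. Such an approximation would give $\mathrm{NP} \subseteq \mathrm{BPP}$.

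For (ii), take $\beta = 4$. A 3SAT formula on $\nu$ variables reduces to a graph $H_0$ with $\nu \leq N_0 \leq \nu^{\OO{1}}$, where the lower bound can be ensured by taking disjoint copies. Let $k$ be the smallest power of $16$ with $k \geq \sqrt{\nu}$. Then $\omega \leq \nu^{\OO{1}}$ and $k^{1/2}/224 \geq \nu^{1/4}/224$. The latter exceeds $\omega^\gamma$ for a suitable constant $\gamma > 0$ and all large $\nu$. The plain list of drivers has length at most $NM^2k^k = 2^{\OO{\sqrt{\nu} \log \nu}}$. A polynomial-time $\omega^\gamma$-approximation would thus decide 3SAT in randomized time $2^{\OO{\sqrt{\nu} \log \nu}}$.
\end{proof}

Replacing an edge of integer travel time $t$ by a path of $t$ edges of travel time $1$ does not change the optimum. So polynomial hardness, with smaller exponents and under the same assumptions, also holds on planar graphs of maximum degree four in which all roads take the same time.

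\section{Conclusion and Future Work}

For drivers with a common value of time, and under standard complexity assumptions, bounded treewidth is exactly what a minor-closed class needs for a ratio polylogarithmic in the size of the network. The bounds on the two sides are not known to be tight. On square grids with binary multiplicities, the best exponent of $n$ lies between $1/6$ and $2$. For fixed treewidth we lose three logarithmic factors, from the choice of hubs, the separation of endpoints and the scaling of prices. We also do not know whether a ratio of $(w \log n)^{\OO{1}}$ is possible in time polynomial in both $w$ and the input size, or whether the dependence on $\Delta$ is necessary.

Our algorithm uses that roads run in both directions and that each of them can be priced. One-way streets and roads that must remain free are natural next cases for networks of bounded treewidth. Travel times that grow with congestion are a further step.

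\appendix

\section{Gap Amplification}\label{apx:product}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Write $k = 2^{\beta m}$. Draw $N = N_0 k$ tuples from $V(H_0)^m$, independently and uniformly. The draws are the vertices of $H$. Two of them are adjacent if their entries, taken together, do not form an independent set in $H_0$.

For an independent set $A$ of $H_0$, let $Y_A$ count the draws with all entries in $A$. These draws are independent in $H$. Conversely, the entries of an independent set of $H$ with at least two vertices form an independent set of $H_0$. Hence $\alpha(H) = \max(1, \max_A Y_A)$.

In a yes-instance, a largest $A$ has $\mathbb{E} Y_A \geq N 4^{-m} = N_0 k^{1 - 2/\beta} \geq N_0$. By \eqref{eq:chernoff}, $Y_A \geq N_0 k^{1 - 2/\beta}/2$, except with probability at most $e^{-N_0/8}$.

In a no-instance, every $A$ has $\mathbb{E} Y_A \leq N 2^{-\beta m} = N_0$. There are at most $2^{N_0}$ sets $A$. By \eqref{eq:chernoff} and a union bound, all of them have $Y_A \leq 6N_0$, except with probability at most $2^{-5N_0}$.
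\end{proof}

\end{document}
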